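# The Curse of Separability Depends on the Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2023) showed that logistic regression without augmentation needs exponentially many samples, in a separability constant $\kappa$, to locate the Bayes boundary between two Gaussians. They also showed that Mixup needs only polynomially many. We ask whether this *curse of separability* belongs to the unaugmented loss or to the algorithm that minimizes it, and we show that it belongs to the algorithm. For gradient descent, we determine the exact exponent of the sample complexity. For Newton flow on the same loss, we prove that a sample size *independent of $\kappa$* makes the entire trajectory accurate. Newton flow pays in accuracy instead. On well-separated classes its final squared angular error is of order $1/\log n$, with an explicit limit law, so error $\epsilon$ costs $\exp(\Theta(1/\epsilon))$ samples. Finally, we extend these conclusions to Newton's method with unit steps as $\kappa\to\infty$, and show that its overfitting begins after order $\sqrt\kappa$ steps.

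## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of examples. Oh and Yun (2023) explain its benefit in a model with two Gaussian classes whose covariance is proportional to $1/\kappa$. They prove that empirical risk minimization (ERM) needs $\exp(\Omega(\kappa))$ samples to find the Bayes direction, and that $\exp(O(\kappa^2))$ samples suffice. For Mixup, about $\kappa^2$ samples suffice. They attribute the gap to the shortage of training points near the boundary.

Their lower bound concerns separable samples, on which the ERM loss has no minimizer. It is a statement about the separator selected by gradient descent (Soudry et al., 2018; Ji and Telgarsky, 2019). Other optimizers select other separators (Gunasekar et al., 2018), and statistical software commonly fits logistic regression by Newton's method. The first Newton step is least squares, so it returns the discriminant of Fisher (1936). Later steps, however, concentrate on the few points nearest the boundary, as gradient descent does. If the shortage of such points were the whole explanation, the curse should return as the loss goes to zero.

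Two recent lines of work are related. Beck et al. (2026) show that label smoothing gives Fisher's direction for a Gaussian population, and argue that this holds approximately in other cases. Newton flow traces the label smoothing path, so our results give a finite-sample guarantee for all smoothing levels at once. Wu et al. (2025) and Buna et al. (2026) prove exponential gaps between early stopping and interpolation in overparameterized models. The gap we find occurs in fixed dimension, between iterates that all interpolate.

### 1.1 Our Contributions

- In Section 3, we show that gradient descent with $n=e^{c\kappa}$ samples finds a ridge discriminant whose penalty is determined by $c$ (Theorem 3.1). This gives the exact exponent of the curse and closes the gap between $\exp(\Omega(\kappa))$ and $\exp(O(\kappa^2))$.

- In Section 4, we prove that Newton flow has squared angular error $O(1/\log n)$, uniformly in $\kappa$ and simultaneously at all times (Theorem 4.1). Thus *the unaugmented loss can be fully minimized without the curse of separability*.

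- In Section 5, we show that this rate is sharp and find the limit law of the final error (Theorem 5.1). We then describe the whole trajectory of Newton's method with unit steps for large $\kappa$ (Theorem 5.3).

## 2 Problem Setting and Notation

**Data Generating Distribution.** Fix $d\ge2$, a nonzero $\mu\in\mathbb R^d$ and a positive definite $\Sigma$. The label $y$ is uniform on $\{0,1\}$, and $x\mid y\sim N((2y-1)\mu,\kappa^{-1}\Sigma)$. For a training set $S$ of $n\ge d+2$ independent examples, put $z_i=(2y_i-1)x_i$ and let $\bar z$ be their mean. The ERM loss is
$$\mathcal L_S(w)=\frac1n\sum_{i=1}^n l(w^\top z_i),\qquad l(a)=\log(1+e^{-a}).$$
Almost surely, either $S$ is strictly separable or $\mathcal L_S$ is coercive with a unique minimizer.

**Bayes Optimal Classifier.** The Bayes direction is $\Sigma^{-1}\mu$. Writing $\mathrm{sim}$ for cosine similarity, define
$$s=\mu^\top\Sigma^{-1}\mu,\quad m=\sqrt{\kappa s},\quad \mathrm{err}(w)=1-\mathrm{sim}(w,\Sigma^{-1}\mu),\quad \theta(w)=\angle(\Sigma^{1/2}w,\Sigma^{-1/2}\mu).$$
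The test error of $w$ is $\Phi(-m\cos\theta(w))$. An invertible matrix stretches the distance between normalized vectors by at most twice its condition number. Hence, with $K=4\|\Sigma\|\|\Sigma^{-1}\|$,
$$\theta(w)^2/(5K)\le \mathrm{err}(w)\le K\theta(w)^2/2.\tag{1}$$

**Optimizers.** All three optimizers start at the origin.

- *Gradient descent* with small steps returns $w_{\rm GD}$. This is the $\ell_2$ max margin direction if $S$ is separable, and the minimizer otherwise.
- *Newton flow* solves $\dot w=-\nabla^2\mathcal L_S(w)^{-1}\nabla\mathcal L_S(w)$. Its limiting direction is $w_{\rm NF}$ (see Lemma B.1).
- *Newton's method* iterates $w_{k+1}=w_k-\nabla^2\mathcal L_S(w_k)^{-1}\nabla\mathcal L_S(w_k)$.

For $\epsilon,\delta\in(0,1)$, let $N_{\rm GD}(\epsilon,\delta,\kappa)$ be the least $N$ such that $\mathbb P[\mathrm{err}(w_{\rm GD})\le\epsilon]\ge1-\delta$ for all $n\ge N$. Define $N_{\rm NF}$ in the same way.

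**Canonical Coordinates.** Both Newton procedures commute with invertible linear changes of coordinates. To analyze them, we whiten the noise and then rotate so that $\bar z=Me_1$ with $M>0$. A centered standard Gaussian sample is rotation invariant and independent of its mean. Therefore
$$z_i=(M-g_i,\,-\xi_i),\qquad (g_i,\xi_i)=\zeta_i-\bar\zeta\in\mathbb R\times\mathbb R^{d-1},$$
where the $\zeta_i$ are i.i.d. $N(0,I_d)$ and independent of the original $\bar z$. We call $(g_i,\xi_i)_{i\le n}$ the *cloud*. Its law does not depend on $\kappa$.

Put $r_i(u)=g_i+u^\top\xi_i$. A weight $w=\tau(1,u)$ with $\tau>0$ has margins $\tau(M-r_i(u))$. If $\gamma$ is the angle between $\bar z$ and the whitened population mean, then
$$|\theta(w)-\arctan\|u\||\le\gamma,\qquad \gamma=O_P\big(1/(m\sqrt n)\big),\qquad M=m+O_P(1/\sqrt n),\tag{2}$$
uniformly in $m\ge1$.

**Notation.** We write $\Rightarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. As in Oh and Yun (2023), $d$, $\mu$ and $\Sigma$ are fixed throughout.

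## 3 Gradient Descent Reaches the Bayes Direction Along the Ridge Path

We first locate the gradient descent solution at every exponential sample size. For $0<c<s/2$, let $\lambda(c)>0$ be the unique solution of
$$\mu^\top\Sigma(\Sigma+\lambda I)^{-2}\mu=2c,$$
and set $v_c=(\Sigma+\lambda(c)I)^{-1}\mu$. Set $v_0=\mu$, and $v_c=\Sigma^{-1}\mu$ for $c\ge s/2$.

**Theorem 3.1.** *If $\kappa\to\infty$ and $\kappa^{-1}\log n\to c\in[0,\infty]$, then $\mathrm{sim}(w_{\rm GD},v_c)\to1$ in probability. Consequently, for $0<\epsilon<\mathrm{err}(\mu)$ and $\delta\in(0,1)$,*
$$\lim_{\kappa\to\infty}\kappa^{-1}\log N_{\rm GD}(\epsilon,\delta,\kappa)=c(\epsilon),$$
*where $c(\epsilon)\in(0,s/2)$ is the unique solution of $\mathrm{err}(v_c)=\epsilon$.*

*Proof Sketch.* The convex hull of the $z_i$ converges to an ellipsoid around $\mu$. The max margin direction points to the nearest point of the hull, and the nearest point of the ellipsoid is a multiple of $v_c$. For nonseparable samples we use Theorem 4.1 below. The full proof is in Appendix A. ∎

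As $\epsilon\to0$, we have $c(\epsilon)\to s/2$. On the exponential scale, gradient descent therefore needs the reciprocal of the Bayes error in samples.

## 4 Newton Flow Provably Escapes the Curse of Separability

We now keep the loss and change the optimizer.

**Theorem 4.1.** *For each $\delta\in(0,1)$ there are $C$ and $n_0$, depending only on $d$ and $\delta$, with the following property. For all $\kappa\ge1/s$ and $n\ge n_0$, with probability at least $1-\delta$, Newton flow satisfies*
$$\sup_{t>0}\theta(w(t))^2\le\frac{C}{\log n}.$$
*On this event, the bound also holds for $w_{\rm NF}$, and for the minimizer of $\mathcal L_S$ if it exists.*

*Proof Sketch.* Along the flow, the gradient keeps its initial direction. This makes every point of the trajectory balanced in the following sense.

Call $u\in\mathbb R^{d-1}$ *balanced* if some nonuniform probability vector $p$ satisfies $\sum_ip_i\xi_i=0$ and has $p_i\ge p_j$ whenever $r_i(u)>r_j(u)$. This condition involves neither $\kappa$ nor $t$, so the next lemma covers all cases at once.

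**Lemma 4.2.** *For each $\delta\in(0,1)$ there are $C$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\delta$, every balanced $u$ satisfies $\|u\|\le C/\sqrt{\log n}$. In addition, $\min_u\max_ir_i(u)=(1+o_P(1))\sqrt{2\log n}$.*

We write monotone weights as mixtures of uniform weights on the $k$ largest residuals, as for the rank dispersions of Jaeckel (1972), and then control all $k$ together. The full proofs are in Appendix B. ∎

**Why the Optimizer Matters.** On separable data, both optimizers return a normal to the convex hull of the $z_i$. Gradient descent takes it at the point nearest the origin. When the hull is small, this normal is close to $\mu$ whatever the shape of the hull. Newton flow takes it where the segment from $\bar z$ to the origin leaves the hull. Shrinking the hull around $\bar z$ does not change that normal.

## 5 Long Newton Training Suffers a Curse of Accuracy

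Theorem 4.1 is uniform in $\kappa$ but slow in $n$. We next show that its rate cannot be improved. Let $Z\sim N(0,I_{d-1})$, let $\beta$ be uniform on the probability simplex in $\mathbb R^d$, and let $\chi\ge0$ satisfy $\chi^2\sim\chi^2_{d+1}$, all independent. Define
$$Q_d=\frac12\left\|\frac{Z}{\sqrt d}+\chi\,\Big\|\beta-\frac{\mathbf 1}{d}\Big\|\,e_1\right\|^2 .$$
Then $Q_d>0$ almost surely and $\mathbb EQ_d=1-1/d$.

**Theorem 5.1.** *Let $n\to\infty$, with $\kappa=\kappa(n)$ satisfying $\limsup\kappa^{-1}\log n<s/2$. Then $S$ is separable with probability tending to one, and*
$$(\log n)\,\theta(w_{\rm NF})^2\Rightarrow Q_d .$$

*Proof Sketch.* The direction $w_{\rm NF}$ is the normal of the facet of a centered Gaussian polytope that is hit by an independent ray. The Blaschke–Petkantschin formula separates the coordinates normal to this facet from those tangent to it. This gives the exact law of the angle, conditional on the distance to the facet. See Appendix C.1. ∎

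**Corollary 5.2.** *For each $\delta\in(0,1)$ there are $c,C>0$ such that, for all small enough $\epsilon$,*
$$N_{\rm NF}(\epsilon,\delta,\kappa)\le e^{C/\epsilon}\ \text{ for all }\kappa\ge1/s,\qquad N_{\rm NF}(\epsilon,\delta,\kappa)\ge e^{c/\epsilon}\ \text{ for all }\kappa\ge C/\epsilon .$$

To see when accuracy is lost, and to treat unit steps, define a path that depends only on the cloud:
$$u(0)=\arg\min_u\sum_ir_i(u)^2,\qquad u(\tau)=\arg\min_u\sum_ie^{\tau r_i(u)},\qquad u(\infty)=\arg\min_u\max_ir_i(u).$$
Here $0<\tau<\infty$, and all these minimizers are almost surely unique. The direction $(1,u(0))$ is Fisher's discriminant.

**Theorem 5.3.** *Fix $n\ge d+2$ and let $\kappa\to\infty$. With probability tending to one, all Newton iterates $w_k$ with $k\ge1$ separate $S$, and they converge in direction to $w_{\rm NF}$. If $k=k(\kappa)\ge1$ and $k/\sqrt{\kappa s}\to\tau\in[0,\infty]$, then $\tan\theta(w_k)\Rightarrow\|u(\tau)\|$. Moreover:*

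*(a) For each $\delta\in(0,1)$ there are $C$ and $n_0$ such that, for $n\ge n_0$,*
$$\liminf_{\kappa\to\infty}\ \mathbb P\Big[\sup_{k\ge1}\theta(w_k)^2\le C/\log n\Big]\ge1-\delta .$$

*(b) $\mathbb E\|u(0)\|^2=(d-1)/(n-d-1)$.*

*(c) For fixed $\tau\in(0,\infty)$, as $n\to\infty$,*
$$n\|u(\tau)\|^2\Rightarrow\frac{e^{\tau^2}-1}{\tau^2}\,\chi^2_{d-1}.$$

*Proof Sketch.* Unit steps do not preserve the direction of the gradient. A potential function shows that the total drift of $\sum_ip_i\xi_i$, over infinitely many steps, is $O(1/M)$, where $p$ is the normalized vector of gradient weights. The iterates therefore follow $u(\cdot)$ uniformly in time. See Appendix C.3. ∎

**Three Phases of Training.** For large $\kappa$, any stopping time $1\le k=o(\sqrt\kappa)$ needs only $O(1/\epsilon)$ samples. After $\tau\sqrt{\kappa s}$ steps, the asymptotic variance has grown by the factor $(e^{\tau^2}-1)/\tau^2$. At convergence, the sample complexity is $\exp(\Theta(1/\epsilon))$. The training error is zero in all three phases.

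**Comparison to Extreme Regression Quantiles.** Up to sign, $u(\infty)$ is a linear programming regression estimator. Limit theory for such estimators, including their extreme value normalization, is due to Smith (1994), Portnoy and Jurečková (1999) and Knight (2001); see also Chernozhukov (2005). We give a direct calculation for our Gaussian design. The volume-weighted Gaussian simplices in it also describe the limiting cells associated with Gaussian polytopes (Gusakova et al., 2021).

## 6 Conclusion

In the model of Oh and Yun, fully minimizing the unaugmented logistic loss costs $e^{(c(\epsilon)+o(1))\kappa}$ samples with gradient descent and $e^{\Theta(1/\epsilon)}$ samples with Newton flow, for large $\kappa$. Stopping Newton's method early avoids both exponentials. Our upper bound for the flow holds jointly in $n$ and $\kappa$, whereas our result for unit steps takes $\kappa\to\infty$ first. A joint bound for unit steps, and the case of growing dimension, remain open.

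## References

- Beck, A., Bar-Sinai, Y., and Levi, N. The implicit bias of logit regularization. arXiv:2602.12039, 2026.
- Bennett, K. and Bredensteiner, E. Duality and geometry in SVM classifiers. *ICML*, 2000.
- Branin, F. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Dev.*, 1972.
- Brown, L. *Fundamentals of Statistical Exponential Families*. IMS, 1986.
- Buna, A., Liu, S. X., and Rebeschini, P. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- Chernozhukov, V. Extremal quantile regression. *Ann. Statist.*, 2005.
- Cominetti, R. and San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- Fisher, R. A. The use of multiple measurements in taxonomic problems. *Ann. Eugenics*, 1936.
- Geffroy, J. Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris*, 1961.
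- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- Gusakova, A., Kabluchko, Z., and Thäle, C. The $\beta$-Delaunay tessellation II: The Gaussian limit tessellation. arXiv:2101.11316, 2021.
- Hjort, N. and Pollard, D. Asymptotics for minimisers of convex processes. 1993; arXiv:1107.3806.
- Jaeckel, L. Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, 1972.
- Ji, Z. and Telgarsky, M. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Knight, K. Limiting distributions of linear programming estimators. *Extremes*, 2001.
- Oh, J. and Yun, C. Provable benefit of Mixup for finding optimal decision boundaries. *ICML*, 2023.
- Portnoy, S. and Jurečková, J. On extreme regression quantiles. *Extremes*, 1999.
- Schneider, R. and Weil, W. *Stochastic and Integral Geometry*. Springer, 2008.
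- Smith, R. Nonregular regression. *Biometrika*, 1994.
- Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Wu, J., Bartlett, P., Telgarsky, M., and Yu, B. Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283, 2025.
- Zhang, H., Cissé, M., Dauphin, Y., and Lopez-Paz, D. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A Proofs for Section 3

We prove Theorem 3.1 in the original coordinates.

**Step 1: The Convex Hull Converges to an Ellipsoid.** This fact goes back to Geffroy (1961). Let $c<\infty$. The maximum of $n$ independent standard normals is $\sqrt{2\log n}+O_P(1)$. So for each $v$, in probability,
$$\max_iv^\top z_i\to v^\top\mu+\sqrt{2c\,v^\top\Sigma v}.$$
For convex functions, pointwise convergence in probability is uniform on compact sets (Hjort and Pollard, 1993). These are support functions, so $\mathrm{conv}\{z_i\}$ converges in probability, in Hausdorff distance, to
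$$E_c=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le2c\}.$$

**Step 2: The Case $c<s/2$.** Here $0\notin E_c$, so $S$ is separable with probability tending to one. The max margin direction is that of the minimum norm point of the hull (Bennett and Bredensteiner, 2000). By compactness and uniqueness, this point converges to the minimum norm point $x$ of $E_c$.

If $c=0$, then $x=\mu$. Otherwise the Lagrange condition is $x=\lambda\Sigma^{-1}(\mu-x)$ with $\lambda>0$, so $x=\lambda(\Sigma+\lambda I)^{-1}\mu$. The constraint $x\in\partial E_c$ gives $\lambda=\lambda(c)$.

**Step 3: The Case $c\ge s/2$.** On nonseparable samples, Theorem 4.1 gives $\theta(w_{\rm GD})=o_P(1)$. For separable samples, apply Step 1 to the first $\min\{n,\lceil e^{\kappa s/2}\rceil\}$ points. Uniformly over unit separators $w$, we obtain $w^\top\mu\ge\sqrt{s\,w^\top\Sigma w}-o_P(1)$. Hence $\cos\theta(w)\ge1-o_P(1)$.

**Step 4: Sample Complexity.** Since $\mathrm{err}(\mu)>0$, the vector $\mu$ is not an eigenvector of $\Sigma$. Diagonalize $\Sigma$, with eigenvalues $\sigma_j$. Let $Y$ take the value $1/(\sigma_j+\lambda)$ with probability proportional to $\mu_j^2/(\sigma_j(\sigma_j+\lambda))$. Then $Y$ is nonconstant, and differentiation gives
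$$\frac{d}{d\lambda}\log\mathrm{sim}\big((\Sigma+\lambda I)^{-1}\mu,\Sigma^{-1}\mu\big)=-\mathbb EY+\frac{\mathbb E[Y(1-\lambda Y)]}{\mathbb E[1-\lambda Y]}=-\frac{\lambda\operatorname{Var}Y}{\mathbb E[1-\lambda Y]}<0 .$$
Thus $\mathrm{err}(v_c)$ decreases continuously and strictly from $\mathrm{err}(\mu)$ to $0$ on $[0,s/2]$.

If $0<c'<c(\epsilon)$, then $n=\lceil e^{c'\kappa}\rceil$ fails with probability tending to one. If $c'>c(\epsilon)$, every sequence with $\kappa\to\infty$ and $n\ge e^{c'\kappa}$ has a subsequence on which $\kappa^{-1}\log n$ converges in $[c',\infty]$. On this subsequence the success probability tends to one. So $N_{\rm GD}\le\lceil e^{c'\kappa}\rceil$ for large $\kappa$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $P$ be the convex hull of the cloud. Almost surely, it contains $0$ in its interior. Let $Te_1$ be the point where the positive first axis leaves $P$. Then $S$ is separable exactly when $M>T$.

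We have $\max_ir_i(u)\ge T$, with equality exactly when $(1,u)$ is an outer normal of $P$ at $Te_1$. By rotation invariance, $Te_1$ almost surely lies in the relative interior of a facet. So $u(\infty)$ is unique, $(1,u(\infty))$ is normal to that facet, and $T=\min_u\max_ir_i(u)$.

The following auxiliary lemma combines the conservation law of Newton flow (Branin, 1972) with a standard exponential penalty argument (cf. Cominetti and San Martín, 1994).

**Lemma B.1.** *Almost surely, the flow exists for all time, and for $t>0$ we have $w(t)=\tau(1,u)$ with $\tau>0$ and $u$ balanced. If $S$ is separable, then $u\to u(\infty)$ as $t\to\infty$. Otherwise $w(t)$ converges to the minimizer.*

*Proof.* Put $\alpha=e^{-t}/2$. Since $l(-a)=l(a)+a$,
$$\mathcal L_S(w)+\alpha\bar z^\top w=\frac1n\sum_i\big[(1-\alpha)l(w^\top z_i)+\alpha l(-w^\top z_i)\big].$$
This label smoothing loss is coercive and has a positive definite Hessian. Its minimizer is smooth in $t$, equals $0$ at $t=0$, and solves $\nabla\mathcal L_S(w)=e^{-t}\nabla\mathcal L_S(0)$. Differentiating shows that it is the flow. With $q_i=1/(1+e^{w^\top z_i})$, this equation reads
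$$\frac1n\sum_iq_iz_i=\frac{e^{-t}}2\bar z.\tag{3}$$

The loss decreases strictly along the flow. Jensen's inequality then gives $l(w^\top\bar z)\le\mathcal L_S(w)<l(0)$, so $\tau M=w^\top\bar z>0$. Let $p\propto q$. By (3), $\sum_ip_i\xi_i=0$. Also, $p_i$ is a strictly increasing function of $r_i(u)$, and the $r_i(u)$ are not all equal. So $u$ is balanced.

If $S$ is not separable, the flow stays in a compact sublevel set and its gradient tends to zero. It therefore converges to the minimizer.

If $S$ is separable, the inner product of (3) with a separator shows that every $q_i\to0$. So all margins, and hence $\tau$, tend to infinity. Once all margins are positive, $p_i\le2e^{-\tau(\max_jr_j(u)-r_i(u))}$. Using $2xe^{-\tau x}\le1/\tau$, we get
$$\max_ir_i(u)\le\sum_ip_ir_i(u)+\frac n\tau=\sum_ip_ir_i(u(\infty))+\frac n\tau\le T+\frac n\tau .$$
The function $\max_ir_i$ is coercive with a unique minimizer, so $u\to u(\infty)$. ∎

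Theorem 4.1 now follows from Lemma B.1, Lemma 4.2 and (2). ∎

### B.2 Proof of Lemma 4.2

**Step 1: Reduction to Averages of the Largest Residuals.** Let $f_k(u)$ be the average of the $k$ largest values among the $r_i(u)$. It is convex in $u$, and $f_n=0$.

Suppose $u$ is balanced, with weights $p$. Order the indices by decreasing $r_i(u)$, breaking ties by decreasing $p_i$. In this order $p$ is nonincreasing. It is therefore a mixture, with weights $\pi_k$, of the uniform distributions on the first $k$ indices. Some $k<n$ has $\pi_k>0$, because $p$ is not uniform. Now
$$\sum_k\pi_kf_k(u)=\sum_ip_ir_i(u)=\sum_ip_ig_i\le\sum_k\pi_kf_k(0).$$
Hence $f_k(u)\le f_k(0)$ for some $k<n$. By convexity, the same inequality holds on the segment $[0,u]$.

It therefore suffices to prove, with the required probability and for some $\rho=C/\sqrt{\log n}$, that
$$f_k(u)>f_k(0)\quad\text{for all }k<n\text{ and all }\|u\|=\rho.\tag{4}$$
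The function $kf_k$ for the cloud equals $(n-k)f_{n-k}$ for its negative, which has the same law. At the cost of doubling the failure probability, we may assume $k\le n/2$.

**Step 2: The Range $k\le\sqrt n$.** Write $\zeta_i=(G_i,X_i)$ and relabel so that $G_1>\dots>G_n$. The $X_i$ remain i.i.d. standard Gaussian, and we extend them to an infinite sequence. We may represent $\bar\Phi(G_j)=\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of i.i.d. unit exponentials.

By the strong law of large numbers, there is an integer $A=A(d,\delta)$ such that the following hold with probability at least $1-\delta/4$:

- $j/A\le\Gamma_j\le Aj$ for every $j\ge1$.
- For every $k\ge1$ and every sign vector in $\{\pm1\}^{d-1}$, at least $k$ of $X_1,\dots,X_{Ak}$ have these signs and have all coordinates of magnitude at least $1$.

For the second property, note that the index of the $k$th visit to a set of positive probability, divided by $k$, converges almost surely. It is thus bounded in $k$.

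On this event $\bar\Phi(G_{Ak})\le A^3/\sqrt n$, so $G_{Ak}\ge\frac12\sqrt{\log n}$ for large $n$. Since $-(\log\bar\Phi)'(x)\ge x$, for $j\le k$ we have
$$G_j-G_{Ak}\le\frac{\log(\Gamma_{Ak}/\Gamma_j)}{G_{Ak}}\le\frac{2\log(A^3k/j)}{\sqrt{\log n}}.$$
As $k!\ge(k/e)^k$, the average of these bounds over $j\le k$ is at most $C_0/\sqrt{\log n}$, where $C_0=2+6\log A$.

Given any $u$, choose the sign vector of $u$. Then at least $k$ indices satisfy $G_i+u^\top X_i\ge G_{Ak}+\|u\|$. With probability tending to one $\|\bar X\|\le1/2$, and in that case
$$f_k(u)-f_k(0)\ge\frac{\|u\|}2-\frac{C_0}{\sqrt{\log n}}\quad\text{for all }u.\tag{5}$$
This proves (4) in the present range, with $\rho=3C_0/\sqrt{\log n}$. Taking $k=1$ in (5) also proves the last claim of the lemma, since $f_1(0)=(1+o_P(1))\sqrt{2\log n}$.

**Step 3: The Range $\sqrt n<k\le n/2$.** For a unit vector $v$, let $B_k(v)$ be the average of the $k$ largest values of $v^\top(\zeta_i-\bar\zeta)$. This is a $k^{-1/2}$-Lipschitz function of the standard Gaussian vector $(v^\top\zeta_i)_i$. Its mean $b_k$ does not depend on $v$. Comparing with the maxima of $k$ disjoint pairs gives $b_k\ge1/\sqrt\pi>1/2$. By Gaussian concentration,
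$$\mathbb P\big[|B_k(v)-b_k|>n^{-1/8}\big]\le2e^{-n^{1/4}/2}.$$

Take a union bound over $k$ and over an $n^{-2}$-net of the sphere with at most $(3n^2)^d$ points. When $\max_i\|\zeta_i\|\le n$, each $B_k$ is $2n$-Lipschitz in $v$. So with probability tending to one, $|B_k(v)-b_k|\le2n^{-1/8}$ for all these $k$ and all unit $v$. For $\|u\|=\rho$ and large $n$, it follows that
$$f_k(u)/f_k(0)\ge\sqrt{1+\rho^2}\,(1-8n^{-1/8})>1 .$$
This completes the proof of (4). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $H=T/\sqrt{1+\|u(\infty)\|^2}$ be the distance from $0$ to the hyperplane of the facet containing $Te_1$. By Lemma B.1, applied to the same cloud with any $M>T$, the vector $u(\infty)$ is a limit of balanced vectors. Lemma 4.2 then shows that both $T$ and $H$ equal $(1+o_P(1))\sqrt{2\log n}$.

By (2) and the assumption on $\kappa$, we have $M>T$ with probability tending to one. By Lemma B.1 and (2), it remains to prove that $H^2\|u(\infty)\|^2\Rightarrow2Q_d$.

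**Step 1: Average over the Ray.** By rotation invariance, we may replace $e_1$ by an independent uniform direction. For a point $y$ of a facet at distance $H$, let $R(y)$ be its distance from the foot of the perpendicular. At the point hit by the ray, $R=H\|u(\infty)\|$. The area element $dy$ subtends the solid angle $H^{1-d}(1+R^2/H^2)^{-d/2}dy$.

Let $\mathcal F$ be the simplex spanned by the first $d$ points of the cloud. By exchangeability, for measurable $\psi\ge0$,
$$\mathbb E\,\psi(H,H\|u(\infty)\|)=C_{n,d}\,\mathbb E\Big[\mathbf 1_{\{\mathcal F\text{ is a facet}\}}\int_{\mathcal F}\psi(H,R)\,H^{1-d}\Big(1+\frac{R^2}{H^2}\Big)^{-d/2}dy\Big],$$
where $H$ and $R$ on the right refer to $\mathcal F$.

**Step 2: Separate Normal and Tangential Coordinates.** For $i\le d$, write $\zeta_i=tv+a_i$, with $v$ a unit vector, $t\in\mathbb R$ and $a_i\in v^\perp$. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) states that
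$$d\zeta_1\cdots d\zeta_d=C_d\,\mathrm{vol}_{d-1}(\mathrm{conv}\{a_1,\dots,a_d\})\,da_1\cdots da_d\,dt\,dv .$$
For $i>d$, write $\zeta_i=t_iv+a_i$ with $a_i\in v^\perp$.

The Gaussian density factors into a function of $(t,t_{d+1},\dots,t_n)$ and a function of $(a_1,\dots,a_n)$. The facet event and $H$ depend only on the first group. The integral over $\mathcal F$ equals its volume times an average over uniform barycentric coordinates $\beta$. Thus, for some measure $\nu$,
$$\mathbb E\,\psi(H,H\|u(\infty)\|)=\int\mathbb E\big[\psi(x,R_n)(1+R_n^2/x^2)^{-d/2}\big]\,\nu(dx).\tag{6}$$
Here $R_n=\|\sum_{i\le d}\beta_ia_i-\bar a_n\|$, and $\bar a_j$ is the mean of $a_1,\dots,a_j$. The law of $(a_i)$ is the i.i.d. $N(0,I_{d-1})$ law, reweighted by the squared volume of $\mathrm{conv}\{a_1,\dots,a_d\}$.

**Step 3: The Law of $R_n$.** Decompose
$$\sum_{i\le d}\beta_ia_i-\bar a_n=(\bar a_d-\bar a_n)+\sum_{i\le d}(\beta_i-1/d)a_i .$$
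Given $\beta$, choose an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$ whose first vector points along $\beta-\mathbf 1/d$. Let $W$ be the square matrix whose rows are the corresponding linear combinations of $a_1,\dots,a_d$.

Before reweighting, $W$ has i.i.d. standard normal entries. It is independent of $\bar a_d-\bar a_n\sim N(0,(1/d-1/n)I)$. The squared volume is proportional to $(\det W)^2$, and integrating out the other rows leaves a weight proportional to $\|W_1\|^2$. After reweighting, $W_1$ is therefore isotropic with $\|W_1\|^2\sim\chi^2_{d+1}$. Hence
$$R_n\overset{d}{=}\Big\|\sqrt{1/d-1/n}\,Z+\chi\|\beta-\mathbf 1/d\|e_1\Big\|,\qquad\text{so}\quad R_n^2\Rightarrow2Q_d .$$

By (6), the law of $H\|u(\infty)\|$ given $H$ is the law of $R_n$ reweighted by $(1+R_n^2/H^2)^{-d/2}$. This weight is at most $1$, and it tends to $1$ in probability because $H\to\infty$ in probability. The theorem follows. Finally, $\mathbb E\|\beta-\mathbf 1/d\|^2=\frac{d-1}{d(d+1)}$ gives $\mathbb EQ_d=1-1/d$. ∎

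### C.2 Proof of Corollary 5.2

The upper bound follows from Theorem 4.1 and (1).

For the lower bound, choose $q>0$ with $\mathbb P[Q_d>q]>\delta$. Take $c<q/(5K)$, $C\ge4c/s$ and $n=\lceil e^{c/\epsilon}\rceil$. Theorem 5.1 applies along every sequence with $\epsilon\to0$ and $\kappa\ge C/\epsilon$. So for small $\epsilon$, uniformly over such $\kappa$, we have $\theta(w_{\rm NF})^2>q/\log n$ with probability greater than $\delta$. On this event, (1) gives $\mathrm{err}(w_{\rm NF})>\epsilon$. ∎

### C.3 Proof of Theorem 5.3

We begin with a deterministic lemma. Its hypotheses hold almost surely.

**Lemma C.1.** *Fix a centered cloud that spans $\mathbb R^d$ and in which any $d-1$ of the $\xi_i$ are linearly independent. There are $M_0$ and $C$ such that, for all $M\ge M_0$ and $k\ge1$, the iterate $w_k$ has all margins at least $k/2$, and $w_k=\tau_k(1,u_k)$ with*
$$|M\tau_k-k|\le C(1+k/M),\qquad\|u_k-u(\tau_k)\|\le C/\max\{k,M\}.$$

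*Proof.* Constants in this proof depend only on the cloud. Put $h=1/M$, assumed small, and rescale the first coordinate so that $z_i=(1-hg_i,-\xi_i)$. This does not change the margins $a_i$ of any iterate. At a given iterate, define
$$q_i=\frac1{1+e^{a_i}},\quad p_i=\frac{q_i}{\sum_jq_j},\quad\eta=\sum_ip_i\xi_i,\quad\rho=e^{-\min_ia_i},\quad\omega=\max_ia_i-\min_ia_i .$$
Subscripts on $\eta$, $\rho$ and $\omega$ denote the iteration.

Let $\Delta_i$ be the change in $a_i$ at the next step. The vector $\Delta$ is the least squares fit of the targets $1/(1-q_i)=1+e^{-a_i}$ on the $z_i$, with weights $p_i(1-q_i)$. Put $\nu_i=(1-q_i)\Delta_i-1$ and $V=\sum_ip_i\nu_i^2$. The normal equations give
$$\sum_ip_i\nu_i\xi_i=0,\qquad\sum_ip_i\nu_i=h\sum_ip_i\nu_ig_i,\qquad\sum_ip_i\nu_i\Delta_i=0.\tag{7}$$

**Step 1: Nearly Centered Weights Are Nondegenerate.** There are $\eta_*,c_*>0$ such that, for every probability vector $p$,
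$$\Big\|\sum_ip_i\xi_i\Big\|\le\eta_*\quad\text{implies}\quad\operatorname{Cov}_p(\xi)\succeq c_*I.\tag{8}$$
Otherwise, compactness gives a $p$ with mean zero and singular covariance. Its support lies in a proper subspace of $\mathbb R^{d-1}$, so it has at most $d-2$ points. These points are linearly independent, which contradicts the zero mean.

Initially $\eta=0$. In Steps 2–4, assume inductively that $\|\eta_j\|\le\eta_*$ for all $j\le k$. No constant will depend on $k$.

**Step 2: All Margins Grow at Nearly the Same Speed.** Consider an iteration $j\le k$ with nonnegative margins. Then $1-q_i\ge1/2$. By (8), the weighted Gram matrix of the $z_i$ is bounded below for small $h$, so the fitting map is uniformly bounded.

The vector $((1+\rho)(1-hg_i))_i$ is fitted exactly, and it differs from the targets by $O(h+\rho\omega)$. Hence
$$|\Delta_i-1-\rho|\le C_0(h+\rho\omega),\qquad\omega_{j+1}\le(1+2C_0\rho_j)\omega_j+2C_0h .$$
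As long as $\rho_j\le e^{-j/2}$, this recursion gives $\omega_j\le C_1jh$, where $C_1=2C_0\prod_{i\ge0}(1+2C_0e^{-i/2})$. Then $\rho_j\omega_j\le C_1h$, so $\Delta_i\ge1/2$ for small $h$, and the bound on $\rho$ persists. By induction, for $j\le k$,
$$\rho_j\le e^{-j/2},\qquad\omega_j\le C_1jh,\qquad\Delta_i=1+\rho_j+O(h),\qquad\nu_i=O(h).\tag{9}$$
Since $\Delta_i=1+\nu_i+O(\rho)$, the last equation of (7) yields
$$\sum_ip_i\nu_i=-V+O(h\rho).\tag{10}$$

**Step 3: The Drift Is of Second Order.** Let $F$ be a fixed positive smooth function on $[0,1/2]\times[-1,1]$, and let $\bar q$ be the mean of the $q_i$. We have $|q_i-\bar q|\le\rho\min\{1,\omega\}$ and $|p_i-1/n|\le\omega$. Taylor expansion at $(\bar q,0)$ gives
$$F(q_i,\nu_i)=F_0+F_q\,(q_i-\bar q)+F_\nu\,\nu_i+O\big((q_i-\bar q)^2+\nu_i^2\big).\tag{11}$$
Because $\sum_i\xi_i=0$,
$$\sum_ip_i(q_i-\bar q)\xi_i=n\bar q\sum_i(p_i-1/n)^2\xi_i+\bar q\eta=O(\rho\omega^2+\rho\|\eta\|).$$
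Also $\sum_ip_iF(q_i,\nu_i)=F_0+O(\rho+V)$, by (10). Together with the first equation of (7), these estimates give
$$\frac{\sum_ip_iF(q_i,\nu_i)\xi_i}{\sum_ip_iF(q_i,\nu_i)}=\eta+O(\rho\|\eta\|+\rho\omega^2+V).\tag{12}$$

The next value of $q_i$ is $q_iF(q_i,\nu_i)$ for the choice
$$F(q,\nu)=\big(q+(1-q)e^{(1+\nu)/(1-q)}\big)^{-1}.$$
For this $F$, the left side of (12) is the next value of $\eta$. By (9), $\sum_j\rho_j=O(1)$ and $\sum_j\rho_j\omega_j^2=O(h^2)$. Iterating (12), we obtain
$$\|\eta_{k+1}\|\le C\Big(h^2+\sum_{j\le k}V_j\Big).\tag{13}$$

**Step 4: The Total Drift Is Small.** Consider the bounded potential $U=\sum_ip_ig_i$, and let $U^+$ be its next value. Using (11), the second equation of (7), and (10),
$$h(U^+-U)\sum_ip_iF(q_i,\nu_i)=F_\nu(1-hU)\sum_ip_i\nu_i+O(h\rho+hV)=-F_\nu V+O(h\rho+hV).$$
Both $F$ and $-F_\nu$ lie between positive constants. So for small $h$,
$$h(U^+-U)\ge cV-Ch\rho .$$
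Summing gives $\sum_{j\le k}V_j=O(h)$. We also have $V_j=O(h^2)$, by (9). Thus (13) becomes
$$\|\eta_{k+1}\|\le Ch\min\{(k+1)h,1\}.\tag{14}$$
For small $h$ this is below $\eta_*$, which closes the induction. Hence (9) and (14) hold at all iterations.

**Step 5: Identify the Direction.** By (9), all margins of $w_k$ are at least $k/2$, and their mean $M\tau_k$ equals $k+O(1+kh)$.

Define $\Psi(b)=\log\sum_i\exp(\tau_kg_i+b^\top\xi_i)$. Since $q_i/(1-q_i)=e^{-a_i}\propto e^{\tau_kr_i(u_k)}$, applying (12) with $F=1/(1-q)$ gives
$$\|\nabla\Psi(\tau_ku_k)\|\le Ch\min\{kh,1\}\qquad(k\ge1).$$
On the other hand, $\nabla\Psi(\tau_ku(\tau_k))=0$.

The map $\nabla\Psi$ is the mean map of a minimal exponential family with finite support. It is a diffeomorphism onto the interior of $\mathrm{conv}\{\xi_i\}$, and its Jacobian is the covariance of $\xi$ (Brown, 1986, Theorem 3.6). By (8), the derivative of its inverse has norm at most $1/c_*$ on the segment from $0$ to $\nabla\Psi(\tau_ku_k)$. Therefore
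$$\tau_k\|u_k-u(\tau_k)\|\le Ch\min\{kh,1\}.$$
Dividing by $\tau_k\ge kh/2$ proves the lemma. ∎

We now prove the theorem. Since $\sum_ir_i(u)=0$, we have the pointwise limits
$$2\tau^{-2}\sum_i(e^{\tau r_i}-1)\to\sum_ir_i^2\quad(\tau\to0),\qquad\tau^{-1}\log\sum_ie^{\tau r_i}\to\max_ir_i\quad(\tau\to\infty).$$
Minimizers of convex functions converge when the pointwise limit has a unique minimizer. So $u(\cdot)$ is continuous on $[0,\infty]$.

Condition on the cloud and let $\kappa\to\infty$. By (2), $M/m\to1$ and $\gamma\to0$ in probability. Lemmas B.1 and C.1 then give the assertions preceding (a).

**Part (a).** For $0<\tau<\infty$, the vector $u(\tau)$ is balanced, with $p_i\propto e^{\tau r_i(u(\tau))}$. The claim follows from Lemma 4.2, Lemma C.1 and (2), after enlarging $C$.

**Part (b).** Given the $\xi_i$, the least squares coefficient $u(0)$ has law $N(0,(\sum_i\xi_i\xi_i^\top)^{-1})$. The matrix $\sum_i\xi_i\xi_i^\top$ is Wishart in dimension $d-1$ with $n-1$ degrees of freedom. Its inverse has mean $I/(n-d-1)$.

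**Part (c).** Write $\zeta_i=(G_i,X_i)$ and $Y_i=e^{\tau G_i-\tau^2/2}$. Then $\mathbb EY_i=1$ and $\operatorname{Var}Y_i=e^{\tau^2}-1$. The vector $\sqrt n\,u(\tau)$ minimizes the convex function
$$J_n(x)=\sum_iY_i\big(e^{\tau x^\top\xi_i/\sqrt n}-1\big).$$
For each fixed $x$, Taylor's theorem and the law of large numbers give
$$J_n(x)=\tau x^\top D_n+\frac{\tau^2}2\|x\|^2+o_P(1),\qquad D_n=\frac1{\sqrt n}\sum_i(Y_i-\bar Y)X_i\Rightarrow N\big(0,(e^{\tau^2}-1)I\big).$$
When a convex function has such a pointwise quadratic expansion with a tight linear term, its minimizer differs by $o_P(1)$ from that of the quadratic (Hjort and Pollard, 1993). Hence $\sqrt n\,u(\tau)=-D_n/\tau+o_P(1)$, which proves (c). ∎
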